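# Faithful Stationarization of Bayesian Bandits: Constant-Factor Optimal Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal policy for a multi-armed bandit depends on the horizon, whereas rules such as Thompson Sampling use only the current posterior. We show that a rule of the second kind can come within a constant factor of the first. For independent arms with log-concave priors and Bernoulli or Gaussian rewards, we construct a stationary sampling policy whose regret is at most a universal constant times the Bayes-optimal regret, for every prior, every number of arms and every horizon. We also study arbitrary priors. If the policy may keep a clock, the best possible factor is exactly $e$. If it must be stationary, the best factor over horizons up to $T$ has order between $\log\log T$ and $(\log\log T)^2$. By comparison, Thompson Sampling and the minimizer of squared regret can both lose a factor of order $T$.

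**Keywords:** Multi-armed Bandit, Bayesian Regret, Competitive Ratio, Stationary Policy, Gittins Index, Thompson Sampling

## 1. Introduction

**Background and motivation.** Given a prior $\pi_0$ and a horizon $T$, dynamic programming identifies the least achievable regret $\mathcal R_T^*(\pi_0)$. The optimal policy is rarely used, because it requires $T$ and a recursion over the joint state of all arms. Thompson Sampling (Thompson 1933) requires neither, but its regret guarantees do not compare it with $\mathcal R_T^*(\pi_0)$. The available Bayesian theory consists mostly of upper bounds (Russo and Van Roy 2016, Atsidakou et al. 2023) and of asymptotics for a fixed prior (Lai 1987).

Qu, Namkoong, and Zeevi (2025) ask for a *faithful stationarization*: a time-invariant formulation that controls regret at all horizons. Discounting (Gittins 1979) fails this test, since a fixed discount factor can produce linear regret. They propose to minimize the sum of squared instantaneous regrets. This yields an $O(\sqrt T)$ bound but, as they point out, no optimality guarantee for regret itself. We study a strong form of their question. Is there one map $Q$ from posteriors to sampling probabilities such that

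$$\mathcal R_T(Q;\pi_0)\le C\,\mathcal R_T^*(\pi_0)\qquad\text{for all }T\text{ and }\pi_0,\tag{1}$$

with $C$ independent of the number of arms?

The closest result is due to Sellke and Valiant (2026). Confirming a conjecture of Guha and Munagala (2014), they show that with independent arms Thompson Sampling makes at most twice the optimal expected number of *mistakes*, or suboptimal pulls. Regret behaves differently, because one can settle for an arm that is merely good (Berry et al. 1997, Russo and Van Roy 2022), and which arms are good enough depends on the horizon. Constant-factor approximations of finite-horizon *reward* (Guha and Munagala 2013) permit linear regret. Farias and Gutin (2022) obtain polylogarithmic regret from Gittins indices with increasing discount factors. To our knowledge, (1) has not been established for Beta-Bernoulli or Gaussian bandits with an unrestricted number of arms.

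**Main contributions and overview of key ideas.**

- We prove (1) for an explicit stationary policy when the arms are independent and have log-concave priors (Theorem 1). This covers both models used by Qu et al. (2025). There is no additive term, and the policy is built from single-arm computations.
- For arbitrary priors, including correlated ones, a horizon-free policy with a clock achieves (1) with $C=e$. No smaller constant is possible, even for independent Bernoulli arms (Theorem 2).
- For arbitrary priors, no stationary policy achieves (1). The unavoidable loss is doubly logarithmic in the horizon, up to a square (Theorem 3).

The policy in Theorem 1 splits its expected regret in each round into three equal parts. One goes to the greedy arm, which serves short horizons. One is spread over the other arms according to their upside, and we show that this serves all long horizons at once. The last goes to the Gittins arm for a discount factor read off the posterior. This part may be wasted at intermediate horizons. However, a thinning argument shows that optimal regret grows at least like a square root across that range, so the waste sums geometrically.

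Section 2 sets up the model. Section 3 presents the policy and the main theorem, and Section 4 treats arbitrary priors. The proofs are collected in Section 5.

## 2. Preliminaries

### 2.1. Bayesian stochastic bandits

There are $K$ arms, with mean vector $\theta=(\theta_1,\dots,\theta_K)$ drawn from $\pi_0$. Given $\theta$, rewards are independent, with known laws indexed by $\theta$ and the arm. We assume they are integrable under the prior. In round $t=0,1,\dots$ the learner pulls $A_t$, observes its reward, and updates the posterior $\pi_t$ to $\pi_{t+1}$. With $\theta^*=\max_i\theta_i$, let

$$\mathcal R_T(Q;\pi_0)=\mathbb E\sum_{t<T}(\theta^*-\theta_{A_t}),\qquad \mathcal R_T^*(\pi_0)=\min_Q\mathcal R_T(Q;\pi_0).$$

A policy is *stationary* if it draws $A_t$ from a distribution $q(\pi_t)$, where the map $q$ depends only on the reward model. At a state $\pi$, write

$$m_i=\mathbb E_\pi\theta_i,\qquad M=\mathbb E_\pi\theta^*,\qquad \Delta_i=M-m_i,\qquad \Delta=\min_i\Delta_i .$$

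Let $g$ be a greedy arm, so that $\Delta_g=\Delta$. The expected regret of the next round is $r=\sum_iq_i\Delta_i$.

We call a bandit *log-concave* if the arms are independent, each $\theta_i$ has a log-concave prior (possibly a point mass), and the reward of each arm is either

- Bernoulli with mean $\theta_i$, or
- $\theta_i$ plus independent centered noise with a known log-concave density.

These properties are preserved by posterior updates. Examples include Gaussian bandits with arbitrary means and variances, and Beta-Bernoulli bandits with parameters at least one.

### 2.2. Discounted regret

For $H\ge1$, put $\gamma=1-1/H$ and

$$G_H(\pi)=\min_Q\mathbb E_\pi\sum_{t\ge0}\gamma^t(\theta^*-\theta_{A_t}),\qquad \rho_H(\pi)=G_H(\pi)/H .$$

Let $P_if(\pi)$ be the expectation of $f$ at the next state after pulling arm $i$. The Bellman equation is $G_H=\min_i(\Delta_i+\gamma P_iG_H)$, and we call a minimizing arm *$H$-optimal*.

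For independent arms we use the index theorem (Gittins 1979; see Lattimore and Szepesvári 2020, Theorem 35.9). It assigns each arm an index depending only on $\gamma$, its reward model and its own posterior, and states that always pulling an arm of largest index is optimal.

Define the *benefit* of arm $i$ by

$$B_i^H=G_H-\gamma P_iG_H=\rho_H+\gamma\,(G_H-P_iG_H).$$

**Proposition 1 (Discounted benchmarks).** *For every prior:*

*(a) $G_H$ is nondecreasing in $H$, while $\rho_H$ is nonincreasing, with $\rho_1=\Delta$ and limit $0$.*

*(b) $G_T\le\mathcal R_T^*$ for every integer $T\ge1$.*

*(c) $P_iG_H\le G_H$, so $B_i^H\ge\rho_H$. Under any policy, the expected sum of $B_{A_t}^H(\pi_t)$ over any $n$ fixed consecutive rounds is at most $(1+n/H)G_H(\pi_0)$.*

*(d) If $j$ is $H$-optimal, then $B_j^H=\Delta_j$. If also $\rho_H\le3\Delta/4$, then $G_H-P_jG_H\ge\Delta_j/4$.*

## 3. A Faithful Stationary Policy

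### 3.1. Two earlier candidates

Let $Q^{\rm TS}$ denote Thompson Sampling. Let $Q^{\rm R2}$ denote the policy of Qu et al. (2025), which minimizes $\mathbb E\sum_{t\ge0}r_t^2$. Neither satisfies (1) in general.

**Proposition 2 (Linear loss).** *For every $T$ there is a three-armed bandit in which both $Q^{\rm TS}$ and $Q^{\rm R2}$ have regret at least $(T/4)\mathcal R_T^*>0$ over $T$ rounds.*

That example has correlated arms, but Thompson Sampling also fails on log-concave bandits. If $\theta_1=0$ and $\theta_2\sim N(-z,1)$, its first-round regret is at least $z\Phi(-z)$, while $\mathcal R_1^*\le\Phi(-z)/z$.

### 3.2. Regret-split sampling

When $\Delta>0$, define the *break-even horizon*

$$h(\pi)=\min\{H\in\{1,2,4,\dots\}:\ \rho_H(\pi)\le3\Delta/4\}.$$

By Proposition 1(a), $2\le h<\infty$. Define the *upside* of arm $i$, and of the best arm, by

$$s_i=\mathbb E_\pi(\theta_i-M)_+,\qquad S=\mathbb E_\pi(\theta^*-M)_+=\mathbb E_\pi(M-\theta^*)_+ .$$

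**Algorithm 1 (Regret-split sampling, $Q^{\rm RS}$).** If $\Delta=0$, pull $g$. Otherwise:

1. Let $j$ be an arm of largest Gittins index for the discount factor $1-1/h(\pi)$.
2. Let $w$ be the distribution on the arms $i\ne g$ proportional to $s_i$. If these upsides all vanish, let $w$ be the point mass at $g$.
3. Pull arm $i$ with probability
$$q_i=\frac{\mathbf 1\{i=g\}+\mathbf 1\{i=j\}+w_i}{Z\,\Delta_i},$$
where $Z$ is the normalizing constant.

Since $Z\ge1/\Delta$, the expected regret of the round satisfies

$$r=3/Z\le3\Delta.\tag{2}$$

**Theorem 1 (Faithful stationarization).** *There is a universal constant $C$ such that, for every log-concave bandit with any number of arms,*

$$\mathcal R_T(Q^{\rm RS};\pi_0)\le C\,\mathcal R_T^*(\pi_0)\qquad\text{for all }T\ge1.$$

**Remark 1 (Scope).** By stationarity, the guarantee holds anew from every posterior that is reached. By summation by parts, it extends to any nonnegative nonincreasing weighting of the rounds, including every discount factor. Our constant is very large, and we have not tried to optimize it.

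**Remark 2 (Computation).** The quantities $M$ and $s_i$ are one-dimensional integrals. The indices come from single-arm stopping problems, and so does $G_H$, through the formula of Whittle (1980). No recursion over the joint state is needed.

### 3.3. Three ranges of horizons

Horizons below $h$ are easy, because the greedy regret $\Delta$ is then comparable to $\rho_H$. The next two results handle the rest. Both concern a state of a log-concave bandit with $\Delta>0$.

**Proposition 3 (Long horizons).** *If $\rho_H\le S/2$, then*

$$\frac{B_g^H}{\Delta}+\sum_iw_i\frac{B_i^H}{\Delta_i}\ge\frac1{1728}.$$

Thus one distribution, chosen without reference to $H$, converts a fixed fraction of its regret into benefit for every long horizon. The reason is that a policy with regret rate below $S/2$ must try arms that carry a fixed fraction of the upside.

**Proposition 4 (Intermediate horizons).** *If $H\ge h$, then*

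$$\rho_H+S\ge10^{-6}\,\Delta\sqrt{h/H}.$$

In words, the optimal regret rate cannot fall faster than $H^{-1/2}$ until it reaches the scale of $S$. A policy that finds an excellent arm must come across many merely good ones. Running it on a small random subset of the arms therefore finds a good arm at a small fraction of the cost.

**Remark 3 (Related ideas).** Sampling inversely to gaps goes back to Abe and Long (1999). Equalizing regret across components appears in Abbasi-Yadkori et al. (2020). Sellke and Valiant (2026) also use a one-step comparison with a Bellman recursion, and subsampling is standard for many-armed bandits (Berry et al. 1997).

## 4. Arbitrary Priors

### 4.1. Policies with a clock

We now drop independence and log-concavity. First let the policy use the prior, the elapsed time and one initial random number, but not the horizon.

**Theorem 2 (Price of an unknown horizon).**

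*(a) For every bandit there is a policy with $\mathcal R_T\le e\,\mathcal R_T^*$ for all $T$.*

*(b) For every bandit there is a random schedule $H_t\in[1,\infty]$, drawn before play, such that pulling an $H_t$-optimal arm in round $t$ gives $\mathcal R_T\le(e+2)\mathcal R_T^*$ for all $T$.*

*(c) For every $C<e$ there is a Bernoulli bandit with independent two-point priors in which every policy has $\mathcal R_T>C\,\mathcal R_T^*$ for some $T$.*

Here an arm is called $\infty$-optimal if it is $H$-optimal for infinitely many integers $H$. For independent arms, the policy in (b) is the Gittins rule with a scheduled discount factor.

The proof increases a regret budget geometrically. This device and the constant $e$ come from randomized online bidding (Chrobak et al. 2008) and multislope ski rental (Lotker et al. 2012). Part (c) embeds online bidding in a bandit.

### 4.2. Stationary policies

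**Theorem 3 (Price of stationarity).**

*(a) For every reward model there is a stationary policy such that, for all priors and all $T\ge2$,*
$$\mathcal R_T\le16\,(2+\log_2\log_2T)^2\,\mathcal R_T^*.$$

*(b) For every large $J$ there is a model with $J+1$ arms and two parameter values in which every stationary policy has $\mathcal R_T\ge(J/400)\mathcal R_T^*>0$ for some prior and some $T\le2^{2\cdot4^J}$.*

Part (b) applies to every stationary Bellman equation on posteriors, whatever its running cost. Some structural assumption in Theorem 1 is therefore necessary.

**Remark 4 (Open questions).** We do not know whether independence alone suffices in Theorem 1, or whether $Q^{\rm R2}$ satisfies (1) on log-concave bandits. The exact power of $\log\log T$ in Theorem 3 is also open.

## 5. Proofs

Given $H$, let $N$ be an independent variable with $\mathbb P(N=t)=(1-\gamma)\gamma^t$ for $t\ge0$. For an $H$-optimal policy, let $W=A_N$. Then

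$$\rho_H=\mathbb E(\theta^*-\theta_W).\tag{3}$$

**Proof of Proposition 1.** (a) Regrets are nonnegative, so $G_H$ is nondecreasing, and $\rho_1=\Delta$ by definition. Sampling each arm many times and then committing to the empirical best shows that $\rho_H\to0$.

For $H'>H$, take independent $N',N''$ with $\mathbb P(N'\ge t)=(\gamma')^t$ and $\mathbb P(N''\ge t)=(\gamma/\gamma')^t$. Follow an $H$-optimal policy through round $N''$, then repeat the last arm forever. The arm pulled in round $N'$ is $A_{\min(N',N'')}$, and this minimum has the law of $N$. Hence $\rho_{H'}\le\rho_H$.

(b) Let $a_0,\dots,a_{T-1}$ be the expected regrets of a policy optimal for horizon $T$, and let $a_u$ be the smallest. From round $T$ on, repeat the arm pulled in round $u$. With $H=T$, the discounted regret is
$$\sum_{t<T}\gamma^t(a_t-a_u)+Ta_u\le\mathcal R_T^*.$$

(c) After one observation we may ignore it and run the policy that was optimal before it. Hence $P_iG_H\le G_H$, and $G_H(\pi_t)$ is a nonnegative supermartingale under every policy. In expectation, the terms $G_H-P_{A_t}G_H$ sum to at most $G_H(\pi_0)$, and each $\rho_H(\pi_t)$ is at most $G_H(\pi_0)/H$.

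(d) The Bellman equation gives $B_j^H=\Delta_j$. Therefore $G_H-P_jG_H\ge\Delta_j-\rho_H\ge\Delta_j/4$. ∎

Log-concavity enters only through the following lemma.

**Lemma 1 (Log-concave estimates).** *At every state of a log-concave bandit:*

*(a) $\sum_is_i\le eS$ and $\sum_{i\ne g}s_i\le e\Delta$.*

*(b) Let $x\ge m_i$, and let $E$ be the event that one pull raises the posterior mean of arm $i$ above $x$. If $\mathbb P(E)>0$, the density of $\theta_i$ given $E$ is at most $24/(y-x)$ at each $y>x$.*

**Proof.** (a) The distribution function $F$ of $\theta^*$ is a product of log-concave functions. Also, $F(\theta^*)$ stochastically dominates a uniform variable. Jensen's inequality gives
$$\log F(M)\ge\mathbb E\log F(\theta^*)\ge-1.$$
Let $D_i$ be the event that $i$ is the only arm with $\theta_i>M$. These events are disjoint, and independence gives $\mathbb E[(\theta_i-M)\mathbf 1_{D_i}]\ge s_i/e$. On $D_i$ we have $\theta^*-M=\theta_i-M$, and if $i\ne g$ also $\theta^*-\theta_g\ge\theta_i-M$. Summing over $i$ proves both claims.

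(b) A point mass has $\mathbb P(E)=0$, so assume that $\theta_i$ has a density. A log-concave density $f$ with mean $m$ and standard deviation $\sigma$ satisfies $f\le1/\sigma$ and $f(m)\ge1/(8\sigma)$ (Lovász and Vempala 2007, Lemma 5.5). Thus $f\ge f(y)/8$ between $m$ and $y$, which gives

$$|y-m|f(y)\le8,\qquad (y-m)_+^2f(y)\le16\int(u-m)_+f(u)\,du .\tag{4}$$

For Bernoulli rewards, $E$ is the event of a success, and the integral in (4) is at most $m$. The conditional density is
$$\frac{yf(y)}m=f(y)+\frac{(y-m)f(y)}m\le\frac{24}{y-m}\le\frac{24}{y-x}.$$

For log-concave noise, the likelihood ratio is monotone, so the posterior mean is nondecreasing in the reward $R$. Up to a null set, $E=\{R>a\}$ for some $a$. Choose $E'=\{R>a'\}\supseteq E$ with $\mathbb P(E')=\min(1,2\mathbb P(E))$. The noise has a log-concave survival function, so the density $\tilde f$ of $\theta_i$ given $E'$ is log-concave. Denote its mean and standard deviation by $\tilde m$ and $\tilde\sigma$.

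If $\mathbb P(E')=1$, then $\tilde m\le x$. Otherwise $E'\setminus E$ has conditional probability $1/2$, and the mean of $\theta_i$ on it is at most $x$, so $\tilde m\le x+\tilde\sigma$. In both cases
$$(y-x)\tilde f(y)\le(|y-\tilde m|+\tilde\sigma)\tilde f(y)\le9.$$
The density given $E$ is at most $2\tilde f$. ∎

**Proof of Proposition 2.** Put $p=1/(16T)$. There is a null parameter of probability $1-2p$, and two rare parameters of probability $p$ each.

- Arm 1 always pays $0$.
- Arm 2 pays $-p$ under the null, and $-p\pm1$ with a fair sign otherwise.
- Arm 3 pays $-1/(16(1-2p))$ under the null, and $+1$ or $-1$ respectively under the two rare parameters.

The initial gaps are $p$, $2p$ and $p+1/16$. Pulling arm 2, and then arm 3 only if the parameter is rare, shows that $\mathcal R_T^*\le3p$.

Thompson Sampling never pulls arm 2. It pulls arm 3 with probability $p$ per round until it first does so. Its regret is therefore at least $p\sum_{t<T}(1-p)^t\ge15pT/16$.

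Let $V$ be the optimal squared regret at the prior. Mixing arms 1 and 3, with probability $q$ on arm 3 until it is pulled, costs $(p+q/16)^2/q$. This is uniquely minimized at $q=1/T$, so $V\le p/4$. If arm 2 reveals a rare parameter, all gaps become at least $1/2$, so its continuation cost is at least $p/2$. Arm 1 is thus strictly better than arm 2 in both gap and continuation cost. Hence $Q^{\rm R2}$ is the mixture with $q=1/T$, whose regret is $2p\sum_{t<T}(1-1/T)^t\ge pT$. ∎

**Proof of Proposition 3.** Label the arms in decreasing order of their current Gittins indices for $H$, and run the index policy with ties broken toward smaller labels. An unplayed arm keeps its index, so first pulls occur in the order $1,2,\dots$.

Let $\tau_i$ be the round of the first pull of arm $i$, and set
$$F_i=\{\tau_i\le N\},\qquad p_i=\mathbb P(F_i),\qquad X_i=\sum_{k<i}s_k .$$
The sequence $p_i$ is nonincreasing, and $W<i$ on $F_i^c$. Moreover, $F_i$ depends only on $N$ and the rewards of other arms, so it is independent of $\theta_i$. By (3),

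$$S\le\rho_H+\mathbb E(\theta_W-M)_+\le\rho_H+\sum_is_ip_i .\tag{5}$$

Now modify the policy: pull arm $i$ first, store its reward, and use the stored reward when the index policy first requests arm $i$. This delays the pulls before $\tau_i$ by one round and leaves those after $\tau_i$ in place. Write $\ell_t=\theta^*-\theta_{A_t}$ for the original policy. The modified policy's cost after its first round is at least $\gamma P_iG_H$, so
$$\gamma P_iG_H\le\mathbb E\Big[\gamma\sum_{t<\tau_i}\gamma^t\ell_t+\sum_{t>\tau_i}\gamma^t\ell_t\Big].$$
Subtracting this from $G_H=\mathbb E\sum_t\gamma^t\ell_t$ yields
$$B_i^H\ge\mathbb E[(\theta^*-\theta_W)\mathbf 1_{F_i^c}]+\mathbb E[(\theta^*-\theta_i)\mathbf 1_{F_i}]=p_i\Delta_i-\mathbb E[(\theta_W-M)\mathbf 1_{F_i^c}].$$
The last expectation is at most $X_i$. Hence the nonnegative numbers $b_i=B_i^H/\Delta_i$ satisfy

$$b_i\ge p_i-X_i/\Delta.\tag{6}$$

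Let $\beta=b_g+\sum_iw_ib_i$ and $A=\sum_is_i$. Note that $A\ge S\ge2\rho_H>0$. For any $0\le u\le A$, the arms with $X_i\le u$ have total upside at least $u$.

*Case 1: $s_g\le8\Delta$.* Lemma 1(a) gives $A\le11\Delta$. Together with (5), it also gives
$$A/6\le S/2\le\sum_ks_kp_k\le X_i+Ap_i .$$
By (6), $b_i\ge1/6-12X_i/A$. So the arms with $X_i\le A/144$ have $b_i\ge1/12$, and
$$\beta\ge A^{-1}\sum_is_ib_i\ge1/1728.$$

*Case 2: $s_g>8\Delta$.* Since $S\ge s_g$, inequality (5) and Lemma 1(a) give
$$s_g(1-p_g)\le\rho_H+e\Delta\le4\Delta.$$
Thus $p_i\ge1/2$ for all $i\le g$. If $X_g\le\Delta/4$, then $b_g\ge1/4$ by (6). Otherwise, the arms with $X_i\le\Delta/4$ precede $g$, have $b_i\ge1/4$, and carry upside at least $\Delta/4$. Their total weight under $w$ is at least $1/(4e)$, so $\beta\ge1/48$. ∎

**Proof of Proposition 4.** Throughout, $M$, $\Delta$ and $g$ refer to the starting state. Put $\varepsilon=(\rho_H+S)/\Delta>0$. The claim is immediate if $\varepsilon>10^{-6}$, so assume $\varepsilon\le10^{-6}$.

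Run an $H$-optimal policy in rounds $0,\dots,N$. By (3),

$$\mathbb E(M-\theta_W)_+\le\varepsilon\Delta,\qquad \mathbb E|M-\theta_W|\le2\varepsilon\Delta.\tag{7}$$

Let $m_i(t)$ be the posterior mean of arm $i$ before round $t$. Jensen's inequality gives

$$\frac1H\,\mathbb E\sum_{t\le N}(M-m_{A_t}(t))_+=\mathbb E(M-m_W(N))_+\le\varepsilon\Delta.\tag{8}$$

*Step 1: the run finds many good arms.* Put $x=M-\Delta/2$. Every posterior mean starts below $x$. Say that an arm *crosses* when its posterior mean first exceeds $x$, and let $n$ be the number of arms that cross during the run.

By (8), the probability that $W$ has not crossed is at most $2\varepsilon$. Let $I=[M-32\varepsilon\Delta,\,M+32\varepsilon\Delta]$. By (7), $\mathbb P(\theta_W\notin I)\le1/16$.

The interval $I$ lies above $x+\Delta/4$. Condition on the history and on a crossing at the next pull. By Lemma 1(b), the mean of the crossing arm lies in $I$ with probability at most
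$$(96/\Delta)\cdot64\varepsilon\Delta=6144\varepsilon.$$
Summing over the possible rounds shows that, for each $l$, the probability that an $l$-th crossing occurs and has its mean in $I$ is at most $6144\varepsilon$.

Take $k=10^{-5}/\varepsilon\ge10$. If $n\le k$, then either $W$ has not crossed, or $\theta_W\notin I$, or one of the first $\lfloor k\rfloor$ crossing arms has its mean in $I$. Therefore
$$\mathbb P(n\le k)\le2\varepsilon+1/16+6144\varepsilon k\le1/6.$$

*Step 2: thinning.* Mark each arm other than $g$ independently with probability $\eta=4/k$. Simulate the run as follows. When it requests a marked arm, pull that arm. When it requests an unmarked arm, generate the reward from an independent simulated copy of that arm, using no real round.

Because the arms are independent, the simulated run has the law of the original run for every marking. It is therefore independent of the marks. Some marked arm crosses with probability at least
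$$\tfrac56\big(1-e^{-\eta(k-1)}\big)\ge\tfrac34.$$

As soon as a marked arm crosses, pull it forever. If the run ends without such a crossing, pull $g$ forever. Arm $g$ is untouched, so its posterior mean is still $M-\Delta$. The chosen arm thus has posterior mean at least $M-Y$, where $Y\in\{\Delta/2,\Delta\}$ and $\mathbb EY\le5\Delta/8$.

The expected regret of any real round is the expectation of $M$ minus the posterior mean of the arm pulled. By (8) and the independence of the marks, the pulls made before committing contribute at most $\eta H\varepsilon\Delta$. Hence, for every $H'\ge1$,
$$\rho_{H'}\le\tfrac58\Delta+\eta\varepsilon\Delta H/H'.$$

Apply this with $H'=h/2\ge1$, for which $\rho_{H'}>3\Delta/4$. We obtain
$$h<16\eta\varepsilon H=6.4\cdot10^6\,\varepsilon^2H,$$
which implies the claim. ∎

**Proof of Theorem 1.** Let $H$ be the largest power of two not exceeding $T$. Put $c=3\cdot10^6$ and define
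$$\Psi=\sum_{H'\in\{1,2,4,\dots,H\}}\min\Big\{G_{H'},\ c\sqrt{H'/H}\;G_H\Big\}.$$
Then $0\le\Psi\le4cG_H$. By Proposition 1(c) and concavity of the minimum, each summand $f$ satisfies $P_if\le f$ for every arm $i$.

We claim that at every state

$$r\le5184\sum_iq_iB_i^H+12\sum_iq_i(\Psi-P_i\Psi).\tag{9}$$

Both sums are nonnegative, so we may assume $\Delta>0$. There are three cases.

*Short horizons: $H<h$.* Here $\rho_H>3\Delta/4$. By (2), $r\le4\rho_H\le4\sum_iq_iB_i^H$.

*Long horizons: $\rho_H\le S/2$.* Proposition 3 gives $\sum_iq_iB_i^H\ge1/(1728Z)=r/5184$.

*Intermediate horizons: $H\ge h$ and $\rho_H>S/2$.* Proposition 4 gives $\Delta\le c\rho_H\sqrt{H/h}$. Hence
$$G_h\le h\Delta\le c\sqrt{h/H}\,G_H.$$
The summand of $\Psi$ with $H'=h$ therefore equals $G_h$ at the current state, and it is at most $G_h$ at every next state. The arm $j$ of Algorithm 1 is $h$-optimal, so Proposition 1(d) gives
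$$\Psi-P_j\Psi\ge G_h-P_jG_h\ge\Delta_j/4.$$
Since $q_j\ge1/(Z\Delta_j)$, the second sum in (9) is at least $1/(4Z)=r/12$.

This proves (9). Summing its expectation over $T<2H$ rounds and using Proposition 1,
$$\mathcal R_T(Q^{\rm RS};\pi_0)\le(3\cdot5184+48c)\,G_H(\pi_0).$$
Finally, $G_H\le G_T\le\mathcal R_T^*$. ∎

**Proof of Theorem 2.** If $\Delta(\pi_0)=0$, one arm has zero regret, so assume $\Delta(\pi_0)>0$. Draw $U$ uniformly from $[0,1)$ and set $b_k=e^{k+U}$ for $k\in\mathbb Z$. For $y>0$,

$$\mathbb E\sum_{k:\,b_k<y}b_k=\int_{-\infty}^{\log y}e^u\,du=y.\tag{10}$$

Let $G_\infty=\lim_HG_H$. By monotone convergence, $P_iG_\infty\le G_\infty$ for every $i$, and $G_\infty=\Delta_j+P_jG_\infty$ for an $\infty$-optimal arm $j$. Pulling such arms from any fixed round onward therefore costs at most $G_\infty(\pi_0)\le\sup_T\mathcal R_T^*$.

(a) Let $T_k=\sup\{T\ge0:\mathcal R_T^*\le b_k\}$. This is zero for very negative $k$ and tends to infinity with $k$. In rounds $T_{k-1}\le t<T_k$, ignore earlier data and run a policy optimal for $(\pi_0,T_k)$. If $T_k=\infty$, pull $\infty$-optimal arms.

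Phase $k$ costs at most $b_k$. It starts before round $T$ only if $b_{k-1}<\mathcal R_T^*$, that is, $b_k<e\mathcal R_T^*$. Now apply (10).

(b) Let $L_k$ be the supremum of the integers $H\ge1$ with $G_H(\pi_0)\le b_k$, or $0$ if there are none. Set $H_t=L_k$ in rounds $L_{k-1}\le t<L_k$.

By Proposition 1(c,d), the first $n$ rounds of phase $k$ cost at most $b_k+n\rho_{L_k}(\pi_0)$, where $\rho_\infty=0$. Only phases with $b_k<eG_T$ start before round $T$, so the first terms have expected sum at most $eG_T$.

A phase with $L_k<T$ has $b_k<G_T$, and its second term is at most $b_k$. By (10), these terms have expected sum at most $G_T$. In the one remaining phase $L_k\ge T$, and the second term is at most $T\rho_T=G_T$. The total is at most $(e+2)G_T\le(e+2)\mathcal R_T^*$.

(c) Fix positive integers $m,n$, a number $c\ge2$, and a large integer $1/\delta$. Put $c_j=ce^{j/m}$ and $T_j=\delta^{-j}$.

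There are $n$ classes of arms. Independently, each arm of class $j$ has mean $1-\delta^j$ with probability $1/c_j$, and mean $0$ otherwise. Give each class at least $T_n$ arms, and enough arms that $T_n(1-\mathbb E\theta^*)\le2$.

Trying fresh arms of class $j$ until one succeeds, and then staying with it, shows that

$$\mathcal R_{T_j}^*\le c_j/(1-\delta)+1.\tag{11}$$

Fix any policy, and let $\mathcal L_j=\mathbb E\sum_{t<T_j}(1-\theta_{A_t})\le\mathcal R_{T_j}+2$. Call the first pull of an arm with positive mean a *discovery*, and charge $c_i$ for a discovery in class $i$. A first pull in class $i$ has expected charge $1$ and expected loss at least $1-1/c$. So the expected charge before round $T_j$ is at most $\mathcal L_j\,c/(c-1)$.

If no discovery of class at least $j$ occurs before round $T_j$, the loss is at least $T_j\delta^{j-1}=1/\delta$. That event therefore has probability at most $\delta\mathcal L_j$.

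Let $i_1<i_2<\cdots$ be the successive record values among the classes discovered before round $T_n$. Append $n$ if it is absent, and put $i_0=0$. For every $j\ge1$, define
$$Y_j=\sum_{k:\,i_{k-1}<j}c_{i_k}.$$
For $j\le n$, outside the event just described, $Y_j$ is at most the charge before round $T_j$. Always $Y_j\le nc_n$. Hence

$$\mathbb EY_j\le\Big(\frac c{c-1}+\delta nc_n\Big)(\mathcal R_{T_j}+2).\tag{12}$$

On the other hand, the inequality $e^u\ge eu$ gives
$$\sum_{j\ge1}\frac{Y_j}{c_j}=\sum_k\frac{e^{(i_k-i_{k-1})/m}}{e^{1/m}-1}\ge\frac{en}{m(e^{1/m}-1)}.$$
We have $Y_j=Y_n$ for $j>n$, and $\sum_{j>n}c_n/c_j\le m$. So some $j\le n$ satisfies
$$\frac{\mathbb EY_j}{c_j}\ge\frac{en}{(n+m)\,m(e^{1/m}-1)}.$$
Take $m$, $n$, $c$ and $1/\delta$ large, in that order. Then (11) and (12) give $\mathcal R_{T_j}>C\mathcal R_{T_j}^*$. ∎

**Proof of Theorem 3.** (a) Pull $g$ if $\Delta=0$. Otherwise write $h=2^\ell$, let $n=\lceil\log_2\ell\rceil$, and set
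$$u_k=2^k\lceil\ell/2^k\rceil,\qquad0\le k\le n.$$
Note that $u_0=\ell$ and $u_n=2^n$. Let $j_k$ be a $2^{u_k}$-optimal arm, and sample from
$$q_i=\frac1{Z\Delta_i}\Big(\mathbf 1\{i=g\}+\frac1{n+1}\sum_{k=0}^n\mathbf 1\{i=j_k\}\Big).$$
This policy is stationary, and $r=2/Z\le2\Delta$.

Fix $T\ge2$, and put $L=\lfloor\log_2T\rfloor$ and $\lambda=\log_2L$. Let $D$ consist of the integers $2^k$ and $2^k\lfloor L/2^k\rfloor$ for $0\le k\le\lambda$. Then $|D|\le2(\lambda+1)$. Define $\Psi=\sum_{u\in D}G_{2^u}$.

If $\ell>L$, then $r\le\frac83\rho_{2^L}$.

If $\ell\le L$, then some $u_k$ lies in $D$. This is clear when $2^n\le L$. Otherwise take the largest $k$ with $u_k\le L$. The interval $[\ell,L]$ contains no multiple of $2^{k+1}$, so it contains exactly one multiple of $2^k$, and $u_k=2^k\lfloor L/2^k\rfloor$. Since $u_k\ge\ell$, Proposition 1 gives
$$\sum_iq_i(\Psi-P_i\Psi)\ge\frac1{4(n+1)Z}\ge\frac r{8(\lambda+2)}.$$

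Summing the two bounds over $T<2^{L+1}$ rounds,
$$\mathcal R_T\le\Big[\tfrac{16}3+16(\lambda+2)(\lambda+1)\Big]G_{2^L}\le16(\lambda+2)^2\,\mathcal R_T^*.$$

(b) Call the two parameters the null and the alternative. The arms are $0,\dots,J$.

- Arm $0$ always pays $0$.
- Arm $J$ pays $-2^J$ under the null and $1$ under the alternative.
- For $1\le i<J$, arm $i$ pays $-2^i$ under the null. Under the alternative it pays $-2^i$ with probability $2^{-4^i}$, and otherwise $-2^i\pm1$ with a fair sign.

Describe the state by $x\ge0$, where the odds of the alternative are $2^{-x}$. Under the null, pulling arm $i\ge1$ incurs regret $2^i$. It raises $x$ by $4^i$ if $i<J$, and to infinity if $i=J$. Write $\mathbb E_0$ and $\mathbb P_0$ for expectation and probability under the null.

Suppose a stationary policy has $\mathcal R_T\le c\,\mathcal R_T^*$ for all priors and all $T\le2^{2\cdot4^J}$, where $c\le J$. We show that $c\ge J/352$, which proves the claim.

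*Blocks.* Let $J/2\le j\le J$. A *$j$-block* from an integer state $x<4^J$ consists of the next $n=2^{x+4^j}$ rounds. Consider pulling arm $j$ once, and afterward pulling arm $J$ if the alternative is revealed and arm $0$ otherwise. This shows that $\mathcal R_n^*\le2^j+2\le2^{j+1}$. The null has probability at least $1/2$, so

$$\mathbb E_0[\text{regret in the block}]\le4c\,2^j.\tag{13}$$

Let $Y$ be the increase of $x$ during the block. The event that the alternative holds but stays unrevealed has probability at least $\frac12\mathbb E_0[2^{-x-Y}]$. On that event the regret is at least $n$. Hence $\mathbb E_0[2^{4^j-Y}]\le4c\,2^j$. For large $J$, Markov's inequality yields

$$\mathbb P_0(Y\ge4^j/2)\ge1/2.\tag{14}$$

*Combining the scales.* Start from $x=0$ under the null. Stop after $2^{4^J}$ rounds or when $x\ge4^J$, whichever comes first, and call this time $\tau$. Let $n_i$ be the expected number of pulls of arm $i$ before $\tau$, and put
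$$\Gamma=\sum_{i=1}^J2^in_i,\qquad \Pi_j=\sum_{i=1}^Jn_i\min(4^i,4^j).$$
By (14), $\Gamma\ge2^{-J}\Pi_J\ge2^{J-2}$.

For fixed $j$, cover the rounds before $\tau$ by consecutive $j$-blocks, completing the last one, and let $\nu$ be their number. By stationarity, (13) and (14) hold conditionally at the start of each block. Therefore
$$\Gamma\le4c\,2^j\,\mathbb E_0\nu,\qquad \frac{4^j}4\,\mathbb E_0\nu\le\mathbb E_0\sum_{\text{blocks}}\min(Y,4^j)\le\Pi_j+4^j,$$
where the final $4^j$ accounts for the last block. It follows that
$$\Gamma\le16c\,(2^{-j}\Pi_j+2^j).$$

Sum this over $J/2\le j\le J$. We have $\sum_j2^{-j}\min(4^i,4^j)\le3\cdot2^i$ and $\sum_j2^j\le2^{J+1}\le8\Gamma$. Thus $J\Gamma/2\le176c\,\Gamma$, and $c\ge J/352$. ∎
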